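# The Optimal Alternating Subspace Method for Sparse Recovery of Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Greedy pursuits, splitting methods, and the Alternating Subspace Method (ASM) of Zhu, Ma, Li, and Li all alternate between a denoiser and a least-squares module. We determine the smallest asymptotic mean squared error that such methods can reach in $k$ iterations when that module treats at most $\kappa N$ of the $N$ coordinates individually. For right-orthogonally invariant matrices and i.i.d. signals, the answer is a scalar recursion. The lower bound allows arbitrary denoisers and subspace rules. It is attained by an algorithm that selects its subspace by posterior variance and solves one positive definite system per iteration.

For Bernoulli-Gaussian signals of sparsity $\rho$, at sampling rates $\delta$ above the recovery threshold and with vanishing noise, we find a phase transition. Error $\varepsilon$ requires $\Theta(\log(1/\varepsilon))$ iterations if $\kappa<\min\{\rho,1-\delta\}$, and only $\log_{3/2}\log(1/\varepsilon)+O(1)$ if $\kappa$ exceeds this value. For $\kappa=1$ the algorithm is a form of diagonal expectation propagation, and it converges quadratically to a nondegenerate limit.

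**Index Terms**—Compressed sensing, alternating subspace method, state evolution, expectation propagation, approximate message passing, lower bounds.

## I. Introduction

Consider the estimation of a signal $x^\dagger\in\mathbb R^N$ from the measurements
$$y=Ax^\dagger+w,\qquad A\in\mathbb R^{M\times N},\quad w\sim\mathcal N(0,\sigma^2I).\tag{1}$$
Most iterative solvers switch between a *denoising module*, which uses the prior, and a *fidelity module*, which fits the data. Greedy methods such as StOMP [2] and CoSaMP [3] fit the data on a selected set of coordinates. Splitting methods such as ADMM [4] and vector approximate message passing (VAMP) [5]–[7] fit it in the whole space, with one regularization weight for all coordinates.

Zhu, Ma, Li, and Li [1] combined the two by restricting the fidelity step of ADMM to the support of the denoised iterate. For the LASSO they proved local geometric convergence and, with safeguards, global convergence. Their experiments suggest more. The restriction reduces the *number* of iterations, and with posterior-mean denoisers ASM can approach the accuracy limit in a few steps. They note that nothing guarantees this limit is reached.

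Existing theory does not quantify the gain. The state evolution of VAMP [5], [7] concerns a fidelity matrix that is a function of $A^TA$. A subspace step inverts a matrix that also involves a coordinate set depending on $A$. The optimality theorems of [8], [9] count products with $A$, so they give no per-iteration bound for methods with inner solves. The theorem of [10], for spiked matrices, allows spectral functions, and [11] bounds the final error of convex regularization.

The closest algorithm is diagonal expectation propagation (EP) [12], [13], called Diag-VAMP in [1]. Çakmak and Opper [14] related its fixed points to those of VAMP under a freeness hypothesis. Xiao and Slock [15] described its iterates, for Gaussian matrices with a variance profile, by a Gaussian process with memory. Dehaene and Barthelmé [16] showed that EP resembles Newton's method when the dimension is fixed and the sample is large.

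We ask: *given a subspace dimension and a number of iterations, what is the best that any alternating method can do?* Our answer has three parts.

1) **A lower bound.** No method with $k$ iterations and subspaces of dimension $\kappa N$ beats the error given by the recursion (6), whatever its denoisers, memory, and step sizes (Theorem 1).

2) **A matching algorithm.** Algorithm 1, which we call ASM-V, attains the bound at every iteration (Theorem 2). Its subspace consists of the coordinates whose posterior variance is atypical.

3) **The exact acceleration.** The subspace does not change the limiting error, but it can change the order of convergence (Theorems 3 and 4).

> **Algorithm 1: Variance-guided ASM (ASM-V)**
>
> **Input:** $\theta^0=0$, $\mathcal K^0=\{0\}$, and the parameters $\gamma_k,I_k,u_k$ of Sec. III-B. **Output:** the estimates $z^k$.
>
> **For** $k=0,1,\ldots$:
>
> *Denoising*
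> 1. $z^k=m_{\gamma_k}(\theta^k)$, $\ V^k=V_{\gamma_k}(\theta^k)$, $\ E^k=\{i:V_i^k\notin I_k\}$.
> 2. $\Lambda^k$ is diagonal, with entries $1/V_i^k-\gamma_k$ on $E^k$ and $1/u_k-\gamma_k$ elsewhere.
>
> *Subspace fidelity*, with $P^k$ the projection onto $(\mathcal K^k)^\perp$
>
> 3. $B^k=P^k(\Lambda^k+A^TA/\sigma^2)P^k$, regarded as an operator on $(\mathcal K^k)^\perp$.
> 4. $b^k=P^k[A^T(y-Az^k)/\sigma^2+\gamma_kz^k-\theta^k]$.
> 5. Solve $B^k\xi^k=b^k$, with the dither (9), and set $x^{k+1}=z^k+\xi^k$.
>
> *Gradient step*
>
> 6. $\theta^{k+1}=\gamma_{k+1}x^{k+1}+A^T(y-Ax^{k+1})/\sigma^2$.
> 7. $\mathcal K^{k+1}=\mathcal K^k+\mathrm{span}(x^{k+1},\theta^{k+1})$.

The proofs borrow Haar conditioning from [5], [7], orthogonalization from [9], and the nested structure of Bayes-optimal messages from [17]. Our eigenvalue bound has the form of the edge formula in free probability [18]. We transfer it to the algorithm by a Kac–Rice type argument, as is done for the TAP free energy in [19].

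Sec. II fixes notation. Sec. III defines the class of methods and derives ASM-V. Sec. IV states its optimality and Sec. V gives its rates. The longer proofs are in the appendices.

## II. Notations

We write $\|\cdot\|$ for the $\ell_2$ norm, $\odot$ for the entrywise product, and $\mathcal P_K,\mathcal P_K^\perp$ for the projections onto a subspace $K$ and its complement. Scalar functions act entrywise. The positive constants $c,C$ do not depend on $N$ and may change between occurrences.

Limits and $o(\cdot)$ terms as $N\to\infty$ are in probability, and "w.h.p." means with probability tending to one. We write $a\simeq b$ if $\|a-b\|=o(\sqrt N)$. The *empirical law* of several vectors is the uniform law on their $N$ rows. Its convergence is understood in the quadratic Wasserstein distance.

## III. Deriving ASM-V from a Scalar Channel

### A. Preliminaries on the Model and the Methods

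For a random variable $X$, let $\pi_{\gamma,\theta}$ be its law reweighted by $e^{\theta x-\gamma x^2/2}$. Let $m_\gamma(\theta)$ and $V_\gamma(\theta)$ be the mean and variance of $\pi_{\gamma,\theta}$.

**Definition 1 (Model Conditions).** In (1), $\sigma>0$ is fixed, $x^\dagger,w,A$ are independent, and:

1) $A=A_0O$, where $O$ is Haar orthogonal and $A_0$ is deterministic. The matrix $T:=A_0^TA_0/\sigma^2=\mathrm{diag}(t_i)$ is bounded, and the empirical law of the $t_i$ converges to a law $\nu$ that is not a point mass.

2) The entries of $x^\dagger$ are i.i.d. copies of a centered non-Gaussian variable $X$ of variance $\rho$. The function $V_\gamma(\theta)$ is bounded above and away from zero, uniformly over $\theta\in\mathbb R$ and bounded $\gamma\ge0$.

We assume these conditions throughout and put $H:=A^TA/\sigma^2=O^TTO$. They cover random row-orthogonal matrices and, by conditioning on $A_0$, i.i.d. Gaussian matrices. They also cover the Bernoulli-Gaussian prior $(1-\rho)\delta_0+\rho\mathcal N(0,1)$, for which
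$$V_\gamma(\theta)=\frac{p}{1+\gamma}+\frac{p(1-p)\theta^2}{(1+\gamma)^2},\qquad \frac p{1-p}=\frac{\rho\, e^{\theta^2/(2+2\gamma)}}{(1-\rho)\sqrt{1+\gamma}}.\tag{2}$$

Since $V_\gamma$ is the second derivative of a cumulant generating function, the laws $\pi_{\gamma,\theta}$ are uniformly sub-Gaussian about their means. Hence $m_\gamma,V_\gamma$ are Lipschitz in $\theta$, and their $\gamma$-derivatives are $O(1+|\theta|)$. Moreover, $V_\gamma$ is analytic, and it is nonconstant because $X$ is not Gaussian.

**Definition 2 (Alternating Methods).** Let $\kappa\in[0,1]$. Fix an integer $L$ and continuous functions $f_1,\ldots,f_L$ on $[0,\infty)$, all independent of $N$. A *$(k,\kappa)$-method* repeats the following two modules $k$ times.

1) *Denoising.* Choose $L$ vectors, a set $E$ with $|E|\le\kappa N+o(N)$, and $L$ diagonal matrices, each with constant diagonal on $E^c$.

2) *Fidelity.* Perform at most $L$ operations. An operation forms $A^Ty$, forms a linear combination of available vectors, or multiplies an available vector by some $f_l(H)$ or by one of the diagonal matrices just chosen.

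Every choice, every coefficient, and the final output may be an arbitrary measurable function of $y$, independent randomness, and all vectors computed so far.

ADMM and VAMP with prescribed parameters have $\kappa=0$. ASM, StOMP, and CoSaMP are covered, with $\kappa N$ bounding their subspace dimension, when their linear systems are solved by any fixed number of conjugate gradient steps. Reweighted least squares is covered in the same way with $\kappa=1$. Our bound does not depend on $L$. It therefore also applies to exact solves whenever the output can be approximated by such truncations.

### B. Introducing Subspace Fidelity to State Evolution

Let $\Theta_\gamma:=\gamma X+W_\gamma$, where $W$ is an independent Brownian motion. Given the path up to time $\gamma$, the law of $X$ is $\pi_{\gamma,\Theta_\gamma}$. Put $V:=V_\gamma(\Theta_\gamma)$ and $\mathrm{mmse}(\gamma):=\mathbb EV$. For $\gamma>0$, the variable $V$ has no atoms.

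For a bounded random variable $\Lambda$ and $s>-\operatorname{ess\,inf}\Lambda$, define
$$\psi_\Lambda(s):=\frac1{\mathbb E(\Lambda+s)^{-1}}-s=\min_{\mathbb E\zeta=1}\big\{\mathbb E[\Lambda\zeta^2]+s\operatorname{Var}\zeta\big\}.$$
This function is concave, at most $\mathbb E\Lambda$, and strictly increasing unless $\Lambda$ is constant. Let $\Psi:=\psi_t$ with $t\sim\nu$. The state evolution of VAMP iterates the map
$$F(\gamma):=\Psi\big(1/\mathrm{mmse}(\gamma)-\gamma\big).\tag{3}$$
Let $\gamma_*>0$ be its smallest fixed point.

Suppose that a fidelity module raises the signal-to-noise ratio from $\gamma$ to $s$. It can reuse the new information while it runs, but only linearly, with gains chosen at time $\gamma$. We therefore define $\phi_\kappa(\gamma,s)$ as the minimum of
$$\mathbb E\big[X-a-d\,(\Theta_s-\Theta_\gamma)\big]^2.$$
Here $a,d$ are functions of the path up to time $\gamma$, and $d$ must be constant on an event $\Omega$ of probability at least $1-\kappa$. We call $\Omega$ the *pool*. By definition, $\phi_\kappa(\gamma,s)$ is nonincreasing in $\gamma$.

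Write $\Delta=s-\gamma$ and
$$h_\Delta(v):=\frac v{1+\Delta v},\qquad r_\Delta(v,u):=\frac{\Delta(v-u)^2}{(1+\Delta v)(1+\Delta u)^2}.$$
Note that $h_\Delta+r_\Delta(\cdot,u)$ is the tangent line of $h_\Delta$ at $u$.

After optimizing $a$, the conditional error is $(1-d\Delta)^2V+d^2\Delta$. For a given pool the best gain is thus $d=h_\Delta(\tilde V)$, where $\tilde V:=V$ off $\Omega$ and $\tilde V:=\mathbb E[V\mid\Omega]$ on $\Omega$. Hence
$$\phi_\kappa(\gamma,s)=\min_\Omega\mathbb Eh_\Delta(\tilde V)=\mathbb Eh_\Delta(V)+\min_{u,\Omega}\mathbb E[r_\Delta(V,u);\Omega].\tag{4}$$
For fixed $u$, the last minimum is the integral over $[0,1-\kappa]$ of the quantile function of $r_\Delta(V,u)$. So (4) is continuous in $\Delta$, in $\kappa$, and in the law of $V$. Since $r_\Delta(\cdot,u)$ is convex, an optimal pool has the form $\{V\in I\}$ for an interval $I$. Finally, put
$$F_\kappa(\gamma,s):=\Psi\big(1/\phi_\kappa(\gamma,s)-s\big).\tag{5}$$

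**Lemma 1.** For $0\le\gamma<\gamma_*$, there is $\gamma^+\in(\gamma,\gamma_*)$ such that $F_\kappa(\gamma,s)>s$ for $\gamma\le s<\gamma^+$ and $F_\kappa(\gamma,s)<s$ for $s>\gamma^+$.

*Proof:* For a given pool let $\Lambda=1/\tilde V-\gamma$, so that $h_\Delta(\tilde V)=(\Lambda+s)^{-1}$. Then $F_\kappa(\gamma,s)=\max_\Omega\Psi(\psi_\Lambda(s))$, and $\psi_\Lambda(\gamma)=1/\mathrm{mmse}(\gamma)-\gamma\ge1/\rho$.

The functions in this maximum are concave, uniformly bounded, and equal to $F(\gamma)>\gamma$ at $s=\gamma$. Hence $(F_\kappa(\gamma,s)-\gamma)/(s-\gamma)$ is strictly decreasing and crosses $1$ exactly once. Since $m_s$ is not affine, $\phi_\kappa(\gamma,s)>\mathrm{mmse}(s)$ for $s>\gamma$. Thus $F_\kappa(\gamma,\gamma_*)<\gamma_*$. ∎

The *subspace state evolution* is
$$\gamma_0=0,\qquad \gamma_{k+1}=F_\kappa(\gamma_k,\gamma_{k+1}),\quad\gamma_{k+1}>\gamma_k.\tag{6}$$
By Lemma 1 and continuity, $\gamma_k\uparrow\gamma_*$. For $A_{ij}\sim\mathcal N(0,1/M)$ and $M/N\to\delta$, it reads $1/\gamma_{k+1}=\sigma^2+\phi_\kappa(\gamma_k,\gamma_{k+1})/\delta$.

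Let $I_k$ be an optimal interval at $(\gamma_k,\gamma_{k+1})$, and let $u_k:=\mathbb E[V\mid V\in I_k]$. We take $I_0=\mathbb R$, and $I_k=\emptyset$ if $\kappa=1$ and $k\ge1$. For $k\ge1$, put $v_k:=\phi_\kappa(\gamma_{k-1},\gamma_k)$ and $\beta_k:=1/v_k-\gamma_k$. Then
$$\gamma_k=\Psi(\beta_k),\qquad v_k=\frac1{\gamma_k+\beta_k}=\int\frac{\nu(dt)}{t+\beta_k}>\mathrm{mmse}(\gamma_k).\tag{7}$$
In particular, $\beta_k$ increases strictly from $\beta_1=1/\rho$.

### C. Modifications for Positive Definiteness

The scalar problem suggests that the next iterate should satisfy both
$$\begin{aligned}x^{k+1}&=z^k+(\Lambda^k+\gamma_{k+1}I)^{-1}\big[\theta^{k+1}-\theta^k-(\gamma_{k+1}-\gamma_k)z^k\big],\\ \theta^{k+1}&=\gamma_{k+1}x^{k+1}+A^T(y-Ax^{k+1})/\sigma^2.\end{aligned}\tag{8}$$
Eliminating $\theta^{k+1}$ gives the linear system of Algorithm 1 without $P^k$. For $\kappa=0$ this is VAMP. For $\kappa=1$ it is diagonal EP with all cavity precisions set to $\gamma_k$.

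Some entries of $\Lambda^k$ may be negative. We will show that the projection $P^k$ makes the system positive definite. Since $\Lambda^k$ is constant off $E^k$, the Woodbury identity and a precomputed singular value decomposition of $A$ reduce the solve to a system of order $|E^k|+O(k)$.

For the proof we add a vanishing dither. Fix any $a\ge1$ and let $\varepsilon_N=N^{-a}$. For $k\ge1$, step 5 solves
$$(B^k+\tau_kI)\xi^k=b^k+\varepsilon_NP^k\omega^k,\tag{9}$$
with independent $\omega^k\sim\mathcal N(0,I)$ and $\tau_k$ uniform on $[0,\varepsilon_N/N^2]$.

## IV. Optimality of ASM-V

**Theorem 1 (Lower bound).** Let $\hat x$ be the output of any $(k,\kappa)$-method. For every $\varepsilon>0$, w.h.p.
$$\|\hat x-x^\dagger\|^2/N\ge\mathrm{mmse}(\gamma_k)-\varepsilon.$$

*Proof:* See Appendix B. ∎

**Theorem 2 (State evolution of ASM-V).** For every fixed $k$ and $\kappa$:

1) There is $c_k>0$ such that $B^k\succeq c_kI$ w.h.p.

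2) The empirical law of $(x^\dagger,\theta^1,\ldots,\theta^k)$ converges to the law of $(X,\Theta_{\gamma_1},\ldots,\Theta_{\gamma_k})$. In particular, $|E^k|\le\kappa N+o(N)$ and
$$\|z^k-x^\dagger\|^2/N\to\mathrm{mmse}(\gamma_k).$$

3) There are $(k,\kappa)$-methods whose limiting errors are arbitrarily close to $\mathrm{mmse}(\gamma_k)$.

*Proof:* See Appendix C. ∎

Thus $\mathrm{mmse}(\gamma_k)$ is the exact optimum over Definition 2. Its limit $\mathrm{mmse}(\gamma_*)$ is the same for all $\kappa$, so the benefit of a subspace lies entirely in speed.

## V. Asymptotic Acceleration of ASM-V

### A. The Rate at a Fixed Noise Level

For $\gamma>0$ define
$$\omega_\kappa(\gamma):=\frac{\min_{u,\ \mathbb P(\Omega)\ge1-\kappa}\mathbb E[(V-u)^2;\Omega]}{\operatorname{Var}V}.$$
This is the share of the variability of $V$ that the subspace leaves unresolved. We have $\omega_0=1$ and $\omega_\kappa\le1-\kappa$.

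**Theorem 3 (Local rate).** Suppose that $r_0:=F'(\gamma_*)<1$, and let $\omega=\omega_\kappa(\gamma_*)$. Then
$$\frac{\gamma_*-\gamma_{k+1}}{\gamma_*-\gamma_k}\to\frac{r_0\,\omega}{1-r_0+r_0\,\omega}.$$
If $\kappa=1$, then $\gamma_*-\gamma_{k+1}=O((\gamma_*-\gamma_k)^2)$.

*Proof:* The function $\mathrm{mmse}$ is smooth on $(0,\infty)$, with derivative $-\mathbb EV^2$ [20]. Therefore $\mathbb Eh_\Delta(V)=\mathrm{mmse}(s)+O(\Delta^2)$, and (4) gives
$$\phi_\kappa(\gamma,s)=\mathrm{mmse}(s)+\Delta\,\omega_\kappa(\gamma)\operatorname{Var}V+O(\Delta^2).$$
Also $F'=\Psi'\cdot\operatorname{Var}V/\mathrm{mmse}^2$. With $\Delta_k=\gamma_{k+1}-\gamma_k$, equation (6) becomes
$$F(\gamma_{k+1})-\gamma_{k+1}=\omega_\kappa(\gamma_k)F'(\gamma_k)\Delta_k+O(\Delta_k^2).$$
The left side is $(1-r_0+o(1))(\gamma_*-\gamma_{k+1})$. Both claims follow, the second because $\omega_1=0$. ∎

The number $r_0\in(0,1]$ is the rate of VAMP. The hypothesis excludes only a tangency at $\gamma_*$, and under it every $\kappa>0$ improves strictly on VAMP.

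### B. A Phase Transition in the Subspace Dimension

Let $X\sim(1-\rho)\delta_0+\rho\mathcal N(0,1)$. Fix the limiting spectral law of $A^TA$, with mass $1-\delta\in(0,1)$ at zero. Assume that
$$\sup_{\gamma>0}\gamma\,\mathrm{mmse}(\gamma)<\delta,\tag{10}$$
which places $\delta$ above the noiseless recovery threshold of VAMP. Let $k_\kappa(\varepsilon)$ be the least $k$ with $\lim_{\sigma\to0}\mathrm{mmse}(\gamma_k)\le\varepsilon$.

**Theorem 4 (Critical dimension).** Let $\kappa_c:=\min\{\rho,1-\delta\}$ and let $\varepsilon\to0$.

1) If $\kappa<\kappa_c$, then $k_\kappa(\varepsilon)\sim\log(1/\varepsilon)/\log L_\kappa$, where
$$L_\kappa=\max\left\{\frac{(\delta-\kappa)(1-\rho)}{(\rho-\kappa)(1-\delta)},\ \frac{\delta(1-\rho-\kappa)}{\rho(1-\delta-\kappa)}\right\}.$$

2) If $\kappa>\kappa_c$, then $k_\kappa(\varepsilon)=\log_{3/2}\log(1/\varepsilon)+O(1)$.

*Proof:* See Appendix D. ∎

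There are two ways to cross the threshold. The subspace can hold the whole support, or it can hold more confidently zero coordinates than the dimension of $\mathrm{Null}(A)$. Both remove the null-space error that [1] identifies as the bottleneck.

## VI. Conclusion

We determined the optimal trade-off among subspace dimension, iteration count, and error for alternating methods, and gave an algorithm that attains it. Above the critical dimension, subspace fidelity needs exponentially fewer iterations than every splitting method with scalar weights.

The results take $N\to\infty$ first and count iterations rather than arithmetic operations. We report no experiments. Correlated priors, the case $\kappa=\kappa_c$, and removal of the dither remain open.

## Appendix A. Adaptive Queries to a Haar Matrix

In the appendices, $x:=x^\dagger$ and $\bar x:=Ox$. Up to independent noise, observing $y$ is equivalent to observing $\tilde y=T^{1/2}\bar x+\tilde w$ with $\tilde w\sim\mathcal N(0,I_N)$. We have $A^Ty/\sigma^2=O^TT^{1/2}\tilde y$.

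A *forward query* returns $Oq$, and a *backward query* returns $O^Tp$. Let $K$ be the span of the forward query vectors and the backward answers. The queries reveal exactly $O|_K$. A query is *trivial* if its answer is already known.

We use two standard facts. First, if each query depends only on earlier answers and on variables independent of $O$, then $O$ is conditionally uniform among orthogonal matrices with the given restriction to $K$ [5], [7]. Second, this conditional law has two connected components. If $\dim K\le N/2$, then on each component a function that is $\ell$-Lipschitz in Frobenius norm satisfies [21, Thm. 5.17]
$$\mathbb P(|f-\mathbb Ef|\ge s)\le2e^{-cNs^2/\ell^2}.\tag{11}$$

**Lemma 2.** Make a fixed number of queries of prescribed types. Each may depend on $x,\bar x,\tilde w$ and on everything constructed at earlier queries. On an enlarged probability space there are standard Gaussian vectors $g_j$, each independent of this past, and scalars $\alpha_j$ such that the following holds as long as $x\notin K$.

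Put $\bar g_j=g_j$ for backward queries and $\bar g_j=O^Tg_j$ for forward queries. Then $K$ is spanned by the vectors $\iota_j:=\bar g_j+\alpha_jx$ of the nontrivial queries, and $\alpha_j=0$ for trivial ones. Define
$$\gamma=\sum_{\rm back}\alpha_j^2,\quad\theta=\sum_{\rm back}\alpha_j\iota_j,\qquad\beta=\frac1\rho+\sum_{\rm fwd}\alpha_j^2,\quad\eta=\sum_{\rm fwd}\alpha_j\iota_j.$$
Then
$$\frac{\mathrm{dist}(x,K)^2}N=\frac{1+o(1)}{\gamma+\beta}.\tag{12}$$
If the $\alpha_j$ are bounded w.h.p., then also
$$\mathcal P_Kx\simeq(\theta+\eta)/(\gamma+\beta).\tag{13}$$

*Proof:* Consider a nontrivial backward query. We may take $p$ to be a unit vector orthogonal to $OK$. Let $e=\mathcal P_K^\perp x/\|\mathcal P_K^\perp x\|$ and $\cos\vartheta=p^TOe$.

Given the past, $O^Tp=\cos\vartheta\,e+\sin\vartheta\,\omega$, with $\omega$ uniform on the unit sphere of $(K+\mathbb Rx)^\perp$. Write $\omega=Pg/\|Pg\|$, where $P$ projects onto that space and $g$ is standard Gaussian. Modulo $K$, the answer is proportional to $g+\alpha x$ with
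$$\alpha=(\|Pg\|\cot\vartheta-g^Te)/\|\mathcal P_K^\perp x\|.$$
Forward queries are symmetric, with $\bar x$ in place of $x$.

After a nontrivial query $j$, both $\bar g_j$ and $O\bar g_j$ belong to the past, because $\bar g_j\in K+\mathbb Rx$. So the pairwise inner products of $x$ and these $\bar g_j$ are $o(N)$. Uniformly in the coefficients $d$ and $\alpha$,
$$\Big\|x-\sum_jd_j\iota_j\Big\|^2=(1+o(1))N\big[\rho(1-d^T\alpha)^2+\|d\|^2\big].$$
The bracket has minimum $1/(\gamma+\beta)$ at $d=\alpha/(\gamma+\beta)$. This gives (12) and (13). ∎

Apply the law of large numbers to $(x,g_1,g_2,\ldots)$. For bounded $\alpha$, it shows that the empirical law of $x$ and the successive values of $\theta$ is within $o(1)$ of the law of $X$ and $\Theta$ at the successive values of $\gamma$. We use this repeatedly.

## Appendix B. Proof of Theorem 1

Each operation in Definition 2 can be carried out with one forward and one backward query, possibly trivial. We bound $\mathrm{dist}(x,K)$ from below in two ways and compare with (12).

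### A. A Uniform Least-Squares Bound

**Lemma 3.** Let $e_1,\ldots,e_N$ be independent and centered, with variances $V_i\in[c,C]$ and bounded fourth moments. Let $G_i$ be independent standard Gaussian vectors of fixed dimension. Let $\mathcal L$ be a deterministic linear space, of bounded dimension, of arrays $(a_i,b_i,d_i)_{i\le N}$. For fixed $R,\varepsilon>0$ and large $N$, with probability at least $1-e^{-c'N}$, every array in $\mathcal L$ satisfies
$$\sum_i(a_i+b_ie_i+d_i^TG_i)^2\ge\sum_i\min\{b_i^2V_i+\|d_i\|^2,R\}-\varepsilon N.$$

*Proof:* The variable $\zeta_i=a_i+b_ie_i+d_i^TG_i$ satisfies $\mathbb E\zeta_i^4\le C(\mathbb E\zeta_i^2)^2$. Scale it down to second moment $\min\{\mathbb E\zeta_i^2,R\}$ and use $\min\{u,R'\}\ge u-u^2/R'$. This gives
$$\mathbb E\min\{\zeta_i^2,R'\}\ge\min\{\mathbb E\zeta_i^2,R\}-CR^2/R'.$$
Take $R'$ large. The functions $\min\{\zeta_i^2,R'\}$, indexed by $\mathcal L$, form a bounded VC-subgraph class of bounded index. By symmetrization and the entropy bound [22], their sum deviates from its mean by $O(\sqrt N)$ in expected supremum. The bounded differences inequality finishes the proof. ∎

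We combine the lemma with the following consequence of Cauchy–Schwarz:
$$b=1+d^T\alpha\quad\Longrightarrow\quad b^2V+\|d\|^2\ge h_{\|\alpha\|^2}(V).\tag{14}$$

By induction over the operations, $OK$ and the next backward query lie in the span of the vectors $f(T)\tilde y$ and $f(T)(g_j+\alpha_j\bar x)$. Here $j$ runs over forward queries and $f$ over a fixed finite set of functions.

Write $\bar x=\varsigma e$, with $e$ standard Gaussian and $\varsigma^2\to\rho$. The difference between $\bar x$ and an element of this span has the form in Lemma 3. The vector $G_i$ consists of the $i$th entries of the $g_j$ and $\tilde w$, and $b_i=\varsigma(1+d_i^T(\alpha,\sqrt{t_i}))$. One space $\mathcal L$ serves for all $\alpha$ and $\varsigma$. By (14),
$$\frac{\mathrm{dist}(x,K)^2}N\ge\int\frac{\nu(dt)}{t+\beta}-o(1).\tag{15}$$
This remains true, with the same $\beta$, after the next backward query.

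### B. The Posterior Given the Record

The *record* $\mathcal F$ consists of $\tilde y$, the independent randomness, and the queries and answers so far. Call it *calibrated* if the $\alpha_j$ are bounded w.h.p. and $\mathcal P_K(x-m_\gamma(\theta))\simeq0$.

The pair $(\gamma,\theta)$ is not $\mathcal F$-measurable. For a calibrated record, however, it lies w.h.p. in $[0,C]\times\{\theta'\in K:\|\theta'\|\le C\sqrt N\}$. Fix an $\mathcal F$-measurable $N^{-1}$-net of this set, of polynomial size. Each net point $(\gamma',\theta')$ defines a product measure $\pi=\bigotimes_i\pi_{\gamma',\theta'_i}$ with mean $m_\pi$. Let $\pi_*$ correspond to the point nearest $(\gamma,\theta)$.

**Lemma 4.** Suppose that the record is calibrated. For each $\pi$, let $\mathcal B_\pi$ be an $\mathcal F$-measurable set of values of $x$ and the future $g_j$. Suppose that $\mathcal B_\pi$ has probability at most $e^{-cN}$ when $x\sim\pi$ and the $g_j$ are independent standard Gaussians. Then w.h.p. $\mathcal B_{\pi_*}$ does not occur.

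*Proof:* Relative to the prior, the law of $x$ given $\mathcal F$ has density proportional to
$$\mathbb E_\omega\exp\Big(-\tfrac12\big\|\tilde y-T^{1/2}\big(O\mathcal P_Kx+\|\mathcal P_K^\perp x\|\,\omega\big)\big\|^2\Big),$$
where $\omega$ is uniform on the unit sphere of $(OK)^\perp$. Work on the event $\|\tilde y\|\le C\sqrt N$, and set
$$\mathcal S_\pi=\big\{x:\|\mathcal P_K(x-m_\pi)\|\le\varepsilon\sqrt N,\ \big|\|x\|^2-\mathbb E_\pi\|x\|^2\big|\le\varepsilon N\big\}.$$
Chebyshev's inequality gives $\pi(\mathcal S_\pi)\ge1/2$.

On $\mathcal S_\pi$, the logarithm of the posterior density oscillates by at most $C\sqrt\varepsilon N$. So does $\theta'^Tx-\gamma'\|x\|^2/2$, because $\theta'\in K$. Hence the posterior is at most $2e^{C\sqrt\varepsilon N}\pi$ on $\mathcal S_\pi$, and
$$\mathbb P(\mathcal B_\pi,\ x\in\mathcal S_\pi\mid\mathcal F)\le2e^{(C\sqrt\varepsilon-c)N}.$$
Choose $\varepsilon$ small and sum over the net. Finally, $x\in\mathcal S_{\pi_*}$ w.h.p., by calibration and because both $\|x\|^2/N$ and $\mathbb E_{\pi_*}\|x\|^2/N$ tend to $\rho$. ∎

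Let $K'$ be any $\mathcal F$-measurable subspace of bounded dimension. Under $\pi$, the vector $x-m_\pi$ is sub-Gaussian. So its projection onto $K'+\mathbb Rm_\pi$ exceeds $\varepsilon\sqrt N$ with exponentially small probability. For a calibrated record, Lemma 4 gives
$$\mathcal P_{K'}(x-m_\gamma(\theta))\simeq0,\qquad\mathrm{dist}(x,K')^2/N\ge\mathrm{mmse}(\gamma)-o(1).\tag{16}$$

**Claim 1.** After every query, the record is calibrated and $x\notin K$ w.h.p.

*Proof:* This holds initially. A forward query $q$ leaves $(\gamma,\theta)$ unchanged. Apply (16) to $K'=K+\mathbb Rq$, and use (12) to bound the new $\alpha_j$.

For a backward query, (15) and (12) bound the new $\alpha_j$. Fix $a$ in an $N^{-1}$-net of $[-C,C]$ and put $\iota=g_j+ax$. Under $\pi$, the law of $x$ given $\iota$ is the product measure with parameters $(\gamma'+a^2,\theta'+a\iota)$. Hence, with exponentially high probability, the projection onto $K+\mathbb R\iota$ of $x$ minus its new mean has norm at most $\varepsilon\sqrt N$.

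Take a union over $a$ and apply Lemma 4. Since $\|\mathcal P_K^\perp\iota\|\ge\|\mathcal P_{K+\mathbb Rx}^\perp g_j\|\ge\sqrt N/2$ w.h.p., the projection is Lipschitz in $a$. The bound therefore extends to $a=\alpha_j$. ∎

### C. The Gain of One Iteration

Let $\hat\gamma_k,\hat\beta_k$ be the values of $\gamma,\beta$ after $k$ iterations, and take $\mathcal F$ at that time. The vectors, the set $E$, and the diagonal matrices of the next iteration are $\mathcal F$-measurable.

By induction over the operations, every element of $K$ at the end of that iteration has the form $a+\sum_jD_j(g_j+\alpha_jx)$. Here $j$ runs over its backward queries, $a$ and the $D_j$ lie in $\mathcal F$-measurable spaces of bounded dimension, and each $D_j$ is diagonal and constant on $E^c$.

Apply Lemma 3 under each $\pi$, with $e=x-m_\pi$ and $R=C^2/c$, where $[c,C]$ contains the variances $V_i$. Transfer the conclusion by Lemma 4. The residuals have $b_i=1+d_i^T\alpha$, with $\|\alpha\|^2=\Delta:=\hat\gamma_{k+1}-\hat\gamma_k$. Thus (14) bounds the terms in $E$.

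On $E^c$ the pair $(b_i,d_i)$ is constant. If one term there reaches the cap $R$, then all of them are at least $C$. Otherwise (14) applies to their average. In either case, with $\bar V$ the average of the $V_i$ over $E^c$,
$$\mathrm{dist}(x,K)^2\ge\sum_{i\in E}h_\Delta(V_i)+|E^c|h_\Delta(\bar V)-o(N).$$
The right side equals $\sum_ih_\Delta(V_i)+\sum_{i\notin E}r_\Delta(V_i,\bar V)-o(N)$. By the continuity of (4), it is at least $N\phi_\kappa(\hat\gamma_k,\hat\gamma_{k+1})-o(N)$.

Comparing this bound and (15) with (12), we obtain
$$\hat\beta_{k+1}\le\frac1{\phi_\kappa(\hat\gamma_k,\hat\gamma_{k+1})}-\hat\gamma_{k+1}+o(1),\qquad\hat\gamma_{k+1}\le\Psi(\hat\beta_{k+1})+o(1).$$
Hence $\hat\gamma_{k+1}\le F_\kappa(\hat\gamma_k,\hat\gamma_{k+1})+o(1)$.

The function $F_\kappa$ is continuous and nondecreasing in its first argument. By Lemma 1, $\hat\gamma_k\le\gamma_k+o(1)$ therefore implies $\hat\gamma_{k+1}\le\gamma_{k+1}+o(1)$. Induct from $\hat\gamma_0=0$ and apply (16) to $K'=\mathbb R\hat x$. ∎

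## Appendix C. Proof of Theorem 2

### A. A Reference Process

We first construct approximate solutions of (8) with finitely many queries. The process runs in stages $k=0,1,\ldots$, and the scalars in its formulas stand for their limits as $N\to\infty$.

Let $(\check\gamma,\check\theta)$ be the value of $(\gamma,\theta)$ at the start of stage $k$, and put $\check z=m_{\check\gamma}(\check\theta)$. Form $\tilde V$ and $\Lambda=1/\tilde V-\check\gamma$ from the pool $\{V\in I_k\}$ at time $\check\gamma$. For $k\ge1$, enlarge or shrink the interval so that the pool has probability $1-\kappa$. Evaluate $\tilde V$ entrywise at $\check\theta$, and alternate $L$ times between the forward and backward queries
$$\begin{aligned}q&=\check z+h_{\gamma-\check\gamma}(\tilde V)\odot\big[\theta-\check\theta-(\gamma-\check\gamma)\check z\big],\\ p&=(T+\beta I)^{-1}(O\eta+T^{1/2}\tilde y).\end{aligned}\tag{17}$$
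A query is omitted if $q$, respectively $O^Tp$, is already $\simeq\mathcal P_Kx$.

**Claim 2.** After a forward step, $\mathcal P_Kx\simeq q$ and $\beta\to\psi_\Lambda(\gamma)$. After a backward step, $\mathcal P_Kx\simeq O^Tp$ and $\gamma\to\Psi(\beta)$. For each query that is made, $\alpha_j^2$ has a positive limit.

*Proof:* We induct over the steps. The basis $\iota_j$ of $K$ has a well-conditioned Gram matrix, and consists of the increments of $\theta$ and $\eta$ divided by $\alpha_j$. By (13), each $\iota_j$ is $\simeq$ a bounded combination of earlier forward queries and values of $\theta$.

Pass to the limiting empirical law. Consider the variables $a+\sum_jd_j\Delta\Theta_j$, where $\Delta\Theta_j$ are the increments in this stage, $a$ and $d_j$ are determined at its start, and each $d_j$ is constant on the pool. This space contains the limits of $q$, of all earlier forward queries, and of all values of $\theta$.

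The limit of $x-q$ is orthogonal to this space. Indeed, it has conditional mean zero given the start of the stage. Its conditional covariance with $\Delta\Theta_j$ is a constant multiple of $V(1-\Delta d)-d$, where $\Delta=\gamma-\check\gamma$ and $d=h_\Delta(\tilde V)$. This vanishes off the pool and averages to zero on it.

Thus $\mathcal P_K(x-q)\simeq0$, $q^T(x-q)=o(N)$, and $\|x-q\|^2/N\to\mathbb Eh_\Delta(\tilde V)$. Either $q\simeq\mathcal P_Kx$, or $\mathrm{dist}(q,K)^2/N$ has a positive limit and $\mathcal P_{K+\mathbb Rq}x\simeq q$. Now (12) gives the limits of $\beta$ and $\alpha_j^2$.

For a backward step, use the limiting empirical law of $(t_i)$, $\bar x$, $\tilde y$, and the values of $O\eta$. There $\bar x$ is $\mathcal N(0,\rho)$, and $p$ is its conditional mean given the other variables, with conditional variance $(t+\beta)^{-1}$. By (13), each $O\iota_j$ is $\simeq$ a bounded combination of earlier backward queries and values of $O\eta$. The same argument applies. ∎

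Within a stage, $\gamma$ follows the nondecreasing concave map $\Psi\circ\psi_\Lambda$. For the exact pool at $\gamma_k$, its iterates increase to $\gamma_{k+1}$, and the map lies below the identity beyond that point. By continuity and induction on $k$, the final values of $(\gamma,\beta)$ in stage $k$ tend to $(\gamma_{k+1},\beta_{k+1})$ as $L\to\infty$.

Write $a\approx b$ if w.h.p. $\|a-b\|\le\varepsilon_L\sqrt N$, where $\varepsilon_L\to0$ as $L\to\infty$. Let $\check x^{k+1}$ and $\check\theta^{k+1}$ be the final values of $O^Tp$ and $\theta$ in stage $k$.

These vectors satisfy (8) up to $\approx$. The second line follows from (13) and (17). For the first, one more forward query would lower $\mathrm{dist}(x,K)^2/N$ by $\|q-\check x^{k+1}\|^2/N+o(1)$. This decrease vanishes as $L\to\infty$.

If $\theta$ and $\eta$ are instead updated by treating (13) as an equality, all vectors change only by $o(\sqrt N)$. The process then becomes a $(k,\kappa)$-method, which proves part 3).

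### B. A Bound on the Smallest Eigenvalue

**Lemma 5.** Let $\Lambda,T$ be bounded deterministic symmetric matrices. Let $\mathcal K$ be a subspace of bounded dimension, and let $e\perp\mathcal K$ be a unit vector. Let $O$ be Haar, conditioned on its restriction to $\mathcal K+\mathbb Re$. Fix $a,b$ with $\Lambda+aI\succeq cI$ and $T+bI\succeq cI$. Put $R_1=(\Lambda+aI)^{-1}$, $R_2=(T+bI)^{-1}$, and
$$\lambda_0=\min\Big\{\frac N{\operatorname{tr}R_1},\frac N{\operatorname{tr}R_2}\Big\}-a-b,\qquad\lambda_1=\frac1{e^TR_1e}+\frac1{(Oe)^TR_2Oe}-a-b.$$
For fixed $\varepsilon>0$ and large $N$, the following holds with probability at least $1-e^{-c'N}$. The Rayleigh quotient of $\Lambda+O^TTO$ is at least $\min\{\lambda_0,\lambda_1\}-\varepsilon$ on $\mathcal K^\perp$, and at least $\lambda_0-\varepsilon$ on $(\mathcal K+\mathbb Re)^\perp$.

*Proof:* Start from $K=\mathcal K+\mathbb Re$ and make $O(\log^2N)$ adaptive queries, orthonormalizing as we go. A nontrivial backward query adds a unit vector $e_j$ that is conditionally uniform in $K^\perp$. A nontrivial forward query adds a unit vector $e_j'$ such that $Oe_j'$ is conditionally uniform in $(OK)^\perp$.

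Let $Q_1$ have columns $e$ and the $e_j$. Let $Q_2$ have columns $Oe$ and the $Oe_j'$. By concentration on the sphere, w.h.p. the off-diagonal entries of $Q_i^TR_iQ_i$ are at most $N^{-1/3}$ in absolute value. Its diagonal entries after the first are within $N^{-1/3}$ of $\operatorname{tr}R_i/N$.

For positive definite $R$, we have $\xi^TR^{-1}\xi\ge\xi^TQ(Q^TRQ)^{-1}Q^T\xi$. Apply this to $(R_1,Q_1,\xi)$ and to $(R_2,Q_2,O\xi)$, and add. The vectors $e,e_j,e_j'$ form an orthonormal basis of $K\cap\mathcal K^\perp$. So every unit vector $\xi$ in that space satisfies
$$\xi^T(\Lambda+O^TTO)\xi\ge\lambda_1(e^T\xi)^2+\lambda_0\big(1-(e^T\xi)^2\big)-o(1).$$

Let $B$ be the compression of $\Lambda+O^TTO$ to either subspace in the statement. Use the queries to run $\lceil\log^2N\rceil$ steps of the power method for $CI-B$ from an independent Gaussian start, and query the last iterate. W.h.p. its Rayleigh quotient is $\lambda_{\min}(B)+o(1)$. This proves both bounds w.h.p. Since $\lambda_{\min}(B)$ is $2\|T\|$-Lipschitz in $O$, (11) makes the failure probability exponentially small. ∎

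### C. The Induction

Let $\mathcal H_k$ be the statement that $x^j\approx\check x^j$ and $\theta^j\approx\check\theta^j$ for $1\le j\le k$. It holds for $k=1$, since $B^0=I/\rho+H$ and $x^1=\check x^1$. Note that $\theta^1$ is a multiple of $x^1$.

Assume $\mathcal H_k$. The algorithm does not depend on $L$, so letting $L\to\infty$ gives three facts.

(a) The empirical law of $(x,\theta^1,\ldots,\theta^k,x^k)$ converges to that of $(X,\Theta_{\gamma_1},\ldots,\Theta_{\gamma_k},X_k)$. Here $X_k$ is a function of the path up to $\gamma_k$, and $\mathbb E(X-X_k)^2=v_k$.

(b) The normalized Gram matrix of $\theta^1,x^2,\theta^2,\ldots,x^k,\theta^k$ has a nonsingular limit, and $\mathcal P_{\mathcal K^k}x\simeq x^k$. Indeed, by (13) these vectors are asymptotically an invertible transform of the nonzero stage increments of $\theta$ and $\eta$. The limiting Gram matrix of those increments is $\mathrm{diag}(d)+\rho dd^T$, where $d$ lists the positive increments of $\gamma_j$ and $\beta_j$.

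(c) For continuous $f$, $\ (x-x^k)^Tf(H)(x-x^k)/N\to\int f(t)(t+\beta_k)^{-1}\nu(dt)$.

We now show that $B^k\succeq cI$ w.h.p., and then deduce $\mathcal H_{k+1}$.

**Step 1: The constants in Lemma 5 are positive.** Take $\Lambda=\Lambda^k$, $\mathcal K=\mathcal K^k$, and $e=P^kx/\|P^kx\|$. First let $(a,b)=(\gamma_{k+1},\beta_{k+1})$. Write $\Delta=\gamma_{k+1}-\gamma_k$ and $\Delta'=\beta_{k+1}-\beta_k$. By (b), (c), and (7),
$$(Oe)^TR_2Oe\to\frac1{v_k}\int\frac{\nu(dt)}{(t+\beta_k)(t+\beta_{k+1})}=\frac{v_k-v_{k+1}}{v_k\Delta'}.$$
By (a) and (b), with $m=m_{\gamma_k}(\Theta_{\gamma_k})$,
$$v_k\,e^TR_1e\to\mathbb E[Vh_\Delta(\tilde V)]+\mathbb E[(m-X_k)^2h_\Delta(\tilde V)].$$
The first term equals $\mathbb E[\tilde Vh_\Delta(\tilde V)]=(\mathrm{mmse}(\gamma_k)-v_{k+1})/\Delta$. The second is strictly less than $(v_k-\mathrm{mmse}(\gamma_k))/\Delta$, by (7) and $h_\Delta<1/\Delta$. Therefore
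$$\lim\lambda_1>\frac{v_k(\Delta+\Delta')}{v_k-v_{k+1}}-\frac1{v_{k+1}}=0,$$
because $\Delta+\Delta'=1/v_{k+1}-1/v_k$.

Now take $a$ slightly below $\gamma_{k+1}$. By concavity, $\Psi(\psi_\Lambda(a))>a$, where $\psi_\Lambda$ refers to the limiting law of the entries of $\Lambda^k$. Take $b$ slightly below $\psi_\Lambda(a)$, so that still $\Psi(b)>a$. Then $\lim\lambda_1$ remains positive, and
$$\lambda_0\to\min\{\psi_\Lambda(a)-b,\ \Psi(b)-a\}>0.$$
The same construction makes $\lambda_0$ positive for each earlier $\Lambda^j$.

**Step 2: The conditional law of $O$.** Let $\mathcal G$ be generated by $x$, $\tilde w$, the vectors $(x^j,\theta^j)_{j\le k}$, and the restriction of $O$ to $\mathcal K^k+\mathbb Rx$. Let $\mathbb Q$ be the Haar law conditioned on this restriction.

If the $\xi^j$, $1\le j<k$, were drawn as Gaussians on $(\mathcal K^j)^\perp$ without reference to $O$, then $\mathcal G$ would arise from adaptive queries. The conditional law of $O$ would be $\mathbb Q$. Under (9), the density of $\xi^j$ given $O$ and the past is proportional to
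$$W_j=\mathbb E_\tau\Big[|\det(B^j+\tau I)|\,e^{-\|s^j+\tau\xi^j\|^2/(2\varepsilon_N^2)}\Big],$$
where
$$s^j:=B^j\xi^j-b^j=P^j\big[(\Lambda^j+\gamma_{j+1}I)\xi^j-\theta^{j+1}+\theta^j+(\gamma_{j+1}-\gamma_j)z^j\big].$$
By Bayes' rule, the true law of $O$ given $\mathcal G$ has $\mathbb Q$-density proportional to $W=\prod_{j=1}^{k-1}W_j$.

The vectors $s^j,\xi^j$ are $\mathcal G$-measurable. W.h.p. $\|\xi^j\|\le C\sqrt N$ and $\|s^j\|\le C\varepsilon_N\sqrt N$, so the exponent varies by $O(1/N)$ with $\tau$. Up to bounded factors and $\mathcal G$-measurable constants, we may thus replace $W_j$ by $\mathbb E_\tau|\det(B^j+\tau I)|$.

Let $\ell_j=\sum_i\log\max\{|\lambda_i(B^j)|,c\}$ for a small $c$. Always $W_j\le2e^{\ell_j}$. By Lemma 5 and Step 1, with $\mathbb Q$-probability $1-o(1)$, each $B^j$ has at most $2k$ eigenvalues below $c$. For at least half of the values of $\tau$, all of these have $|\lambda_i+\tau|\ge\varepsilon_N/(8kN^2)$. On that event, $W_j\ge N^{-C}e^{\ell_j}$.

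By the Hoffman–Wielandt inequality, $\ell_j$ is $C\sqrt N$-Lipschitz in $O$. By (11), it has sub-Gaussian fluctuations of order one on each component. A reflection exchanges the components and moves $O$ by $2$ in Frobenius norm, so the two means differ by $O(\sqrt N)$. Consequently
$$\mathbb E_{\mathbb Q}W^2\le e^{C\sqrt N}(\mathbb E_{\mathbb Q}W)^2.$$
By Cauchy–Schwarz, an event of $\mathbb Q$-probability $e^{-cN}$ has vanishing conditional probability under the true law. Lemma 5 and Step 1 now give $B^k\succeq cI$ w.h.p.

**Step 3: The next iterate.** Let $\check z^k,\check\Lambda^k$ belong to stage $k$, and put $\check\xi=\check x^{k+1}-\check z^k$. By the first line of (8), the limit of $\check\xi$ has conditional mean zero given the start of the stage. So (b) gives $P^k\check\xi\approx\check\xi$.

The entries of $\Lambda^k-\check\Lambda^k$ are bounded. They tend to zero in empirical measure as $N\to\infty$ and then $L\to\infty$, because $V$ has no atoms. The entries of $\check\xi$ are uniformly square integrable in the same limit. Hence $(\Lambda^k-\check\Lambda^k)\check\xi\approx0$.

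Eliminating $\check\theta^{k+1}$ from (8) now gives $B^kP^k\check\xi\approx b^k$. Since $B^k\succeq cI$, it follows from (9) that $\xi^k\approx\check\xi$. This proves $\mathcal H_{k+1}$. Parts 1) and 2) follow from Step 2 and fact (a). ∎

## Appendix D. Proof of Theorem 4

As $\sigma\to0$, $\Psi(\beta)\to\delta\beta/(1-\delta)$ locally uniformly on $(0,\infty)$. For this limit, $F_\kappa(\gamma,s)>s$ is equivalent to $s\phi_\kappa(\gamma,s)<\delta$. By (10) and the argument of Lemma 1, there is exactly one crossing for every $\gamma$. So each $\gamma_k$ converges as $\sigma\to0$. Keeping the same symbols for the limits, we have
$$\gamma_{k+1}\,\phi_\kappa(\gamma_k,\gamma_{k+1})=\delta.$$
Moreover $\gamma_k\to\infty$, since a finite limit would contradict (10).

Let $\gamma\to\infty$ in (2), where $p$ is the posterior probability that $X\ne0$. On $\{X=0\}$, write $\Theta_\gamma=\sqrt\gamma Z$ with $Z$ standard Gaussian. There $p\to0$ and
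$$\gamma^{3/2}V\to U:=\frac\rho{1-\rho}(1+Z^2)e^{Z^2/2}.$$
By dominated convergence, both $\mathbb E[1-p;X\ne0]=\mathbb E[p;X=0]$ and $\mathbb E[p(1-p)\Theta_\gamma^2]/\gamma=\mathbb E[pZ^2;X=0]$ tend to zero. Hence $\gamma V\to1_{\{X\ne0\}}$ in $L^1$. In particular $\mathrm{mmse}(\gamma)\sim\rho/\gamma$, and $\rho<\delta$.

**Case $\kappa<\kappa_c$.** Put $s=\ell\gamma$ with $\ell>1$, and $J_\ell(u)=\ell u/(1+(\ell-1)u)$. Then $s\,h_\Delta(v)=J_\ell(\gamma v)$. For a pool of probability $1-\kappa$, let $\kappa_1=\mathbb P(\Omega^c,X\ne0)$. Uniformly over such pools,
$$s\,\mathbb Eh_\Delta(\tilde V)=\kappa_1+(1-\kappa)J_\ell\Big(\frac{\rho-\kappa_1}{1-\kappa}\Big)+o(1).$$
The event $\{\gamma V>1/2\}$ approximates $\{X\ne0\}$, and $\kappa<\min\{\rho,1-\rho\}$. So every $\kappa_1\in[0,\kappa]$ is asymptotically attainable.

The right side is concave in $\kappa_1$, so its minimum is at $\kappa_1=\kappa$ or $\kappa_1=0$. Both endpoint values increase strictly in $\ell$. They equal $\delta$ at the first and second entries of the maximum defining $L_\kappa$, respectively. Therefore $\gamma_{k+1}/\gamma_k\to L_\kappa$, which proves part 1).

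**Case $\kappa>\kappa_c$.** Put $s=\ell\gamma^{3/2}$ with $\ell>0$. By (4),
$$s\phi_\kappa(\gamma,s)\ge s\,\mathbb Eh_\Delta(V)\to\rho+(1-\rho)\,\mathbb E\frac{\ell U}{1+\ell U},$$
which exceeds $\delta$ for large $\ell$.

For the other direction, let $\mathcal Z=\{\gamma^{3/2}V\le R\}$. By the choice of $R$, its limiting probability $q$ can be any number in $(0,1-\rho)$.

- If $\kappa>\rho$, choose $q>\max\{1-\kappa,1-\delta\}$ and use the pool $\mathcal Z$.
- If $\kappa>1-\delta$, choose $1-\delta<q<\min\{\kappa,1-\rho\}$ and use the pool $\mathcal Z^c$.

In both cases $\tilde V\le R\gamma^{-3/2}$ on $\mathcal Z$. Elsewhere, $s\,h_\Delta(\tilde V)\le s/\Delta\to1$. Thus $s\phi_\kappa(\gamma,s)\le\ell R+1-q+o(1)$, which is below $\delta$ for small $\ell$.

It follows that $\log\gamma_{k+1}=\frac32\log\gamma_k+O(1)$. Together with $\gamma_k\to\infty$ and $\mathrm{mmse}(\gamma)\sim\rho/\gamma$, this proves part 2). ∎
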